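# Detecting and Localizing Blocks in Noisy Matrices and Tensors Using Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block of activation with arbitrary, non-contiguous index sets is hidden in a Gaussian data array, which can be accessed only through linear measurements. For arrays of every fixed order $d$ and blocks of every shape, we determine up to logarithmic factors how many measurements are needed to *detect* the block, and show that adaptivity does not reduce this number. For cubical blocks we also determine the number needed to *localize* the block, both passively and adaptively. As the signal weakens, these numbers pass through $d$ phases, and they can jump polynomially between phases. The lower bounds hold for all adaptive linear measurements. They rest on a new argument showing that the posterior distribution of the block remains spread, in the sense of the fractional Kahn–Kalai theorem.

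## 1 Introduction

Balakrishnan, Kolar, Rinaldo and Singh (2012) showed that structure and adaptivity together greatly reduce the cost of localizing a contiguous block from compressive measurements, although neither helps with detection. They were motivated by data matrices, such as gene-by-drug tables, that are too large to acquire or store. Such data differ from their main model in two ways. The active rows and columns are not adjacent, and the noise is part of the data, so repeating a measurement does not average it away. As they point out, this noisy non-contiguous problem had been studied under direct observation but not under compressive measurement.

We solve that problem, for matrices and for arrays of higher order. The main difficulty is the adaptive lower bound. When the signal is weak, the measurements can capture a large amount of signal energy long before the block is detectable. The usual Kullback–Leibler argument then falls short by a polynomial factor.

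**Summary of our contributions.** Theorems 1 and 2 give one formula, Eq. (3), for the number of measurements needed to detect a $k_1\times\dots\times k_d$ block of height $\mu$ in an $n_1\times\dots\times n_d$ array. An optimal scheme sums out some of the modes, subsamples the others and scans. No adaptive linear scheme improves on it by more than logarithmic factors.

For cubical blocks, Theorems 3–6 also settle passive and active localization. There are thresholds $\mu_1>\dots>\mu_d$, and *phase $j$* is the range $\mu_j\ll\mu\ll\mu_{j-1}$ (phase 1 is $\mu_1\ll\mu\le n^d$). In phase $j$ it is optimal to begin by summing out all but $j$ modes. Table 1 gives the results.

*Table 1. Number of measurements, up to logarithmic factors, for side lengths $n$ and $k$. The quantities $\mu_j,m_j,\bar m_j$ are defined in Eq. (2). The detection row assumes $\mu\ll(\sqrt n/k)^d$; above this level one measurement suffices.*

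| | Order $d$, phase $j$ | Matrix, $\mu\gg\frac{\sqrt n}{k}$ | Matrix, $\frac1{\sqrt k}\ll\mu\ll\frac{\sqrt n}{k}$ |
|---|---|---|---|
| Detection, passive or active | $1+m_j$ | $1+\frac{n^2}{k^3\mu^2}$ | $\frac{n^2}{k^2\min(\mu^2,\mu^4)}$ |
| Passive localization | $k+\bar m_j$ | $k+\frac{n^2}{k^2\mu^2}$ | $\frac{n^2}{k\mu^2}$ |
| Active localization | $k+m_j$ | $k+\frac{n^2}{k^3\mu^2}$ | $\frac{n^2}{k^2\min(\mu^2,\mu^4)}$ |

Our bounds lose logarithmic factors in $\mu$ as well as in the number of measurements, so they do not resolve logarithmic windows around the thresholds. We do not treat localization of non-cubical blocks, and we place no limit on computation.

**Related Work.** For directly observed matrices, detection was studied by Butucea and Ingster (2013) and Knight and Chhor (2026), and localization by Kolar et al. (2011). Luo and Zhang (2022) treat directly observed tensors. Castro and Tánczos (2017) consider adaptive compressive recovery of submatrices when every measurement has fresh noise.

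When the data are noisy and single entries are queried, Rácz and Schiffer (2020) show that about $n^2/k^2$ queries are needed to detect a planted clique. Huleihel, Mazumdar and Pal (2021) extend this to dense subgraphs, where the inverse square of a $\chi^2$ divergence plays the role of our $\mu^{-4}$. Our upper bounds use their method of subsampling and scanning.

The closest work on general linear measurements is Rashtchian, Woodruff, Ye and Zhu (2021). For planted cliques they prove an adaptive lower bound of order $n^2/k^4$, and ask whether the truth is this, $n^2/k^2$, or something in between. The case $d=2$, $\mu=1$ of Theorem 1 answers the Gaussian version of their question; we do not treat Bernoulli noise. They also apply sketches to row sums, as we do in phase 1. For dense Gaussian spikes, Li and Woodruff (2016) give passive lower bounds, and Kacham and Woodruff (2023) bound the number of adaptive rounds.

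Our lower bound borrows three ideas. Truncating the likelihood by a condition on all sub-blocks is from Butucea and Ingster (2013). Conditioning on a maximizing set to obtain a spread measure, and comparing that measure with a product measure, are from Alweiss et al. (2021) and Frankston et al. (2021). Bounding the norm of a randomly restricted operator follows Rudelson and Vershynin (2007) and Tropp (2012).

Section 2 describes the model. Section 3 treats detection, and Sections 4 and 5 treat passive and active localization. All proofs are in the Appendix.

**Notation.** The order $d\ge2$ is fixed and all $n_a\ge2$. We put
$$N=n_1\cdots n_d,\qquad \ell=\log N,\qquad \Lambda=\ell^{d+3}.$$
Constants $c,C,C_0,\dots$ depend only on $d$, and $N$ is assumed to exceed such a constant. We write $\|\cdot\|$ for the Euclidean norm of an array and $\|\cdot\|_{op}$ for the operator norm.

## 2 Preliminaries

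A *block* is a tuple $S=(S_1,\dots,S_d)$ with $S_a\subset[n_a]$ and $|S_a|=k_a\ge1$. Its signal is $\theta_S=\mu\,\mathbf 1_{S_1}\otimes\dots\otimes\mathbf 1_{S_d}$, where $\mu$ and the $k_a$ are known. The data array is $D=\theta+\Xi$, where $\Xi$ has independent $\mathcal N(0,1)$ entries. We observe
$$y_t=\langle X_t,D\rangle,\qquad t=1,\dots,m. \tag{1}$$
In an *active* scheme, $X_t$ is any real array chosen as a possibly randomized function of the past. In a *passive* scheme, the arrays are chosen independently of $D$. Adding measurement noise to (1) would leave every lower bound valid.

**Detection.** We test $\theta=0$ against $\theta=\theta_S$ with $S$ unknown. The minimax risk $R^{\rm det}$ is the infimum, over schemes and tests $\psi$, of $\mathbb P_0[\psi=1]+\max_S\mathbb P_S[\psi=0]$.

**Localization.** The minimax risk $R^{\rm loc}$ is the infimum, over schemes and estimators, of $\max_S\mathbb P_S[\hat S\ne S]$.

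**Marginals.** Let $\rho_a=k_a/n_a$ and $\eta_a=k_a^2/n_a$. For $A\subset[d]$ put
$$\rho_A=\prod_{a\in A}\rho_a,\qquad \nu_A=\mu^2\prod_{a\notin A}\eta_a .$$
The *$A$-marginal* is obtained by summing $D$ over the modes outside $A$ and rescaling to unit noise variance. It contains the block $\prod_{a\in A}S_a$ at height $\sqrt{\nu_A}$. A linear measurement of a marginal is a linear measurement of $D$.

**The cubical case.** Here $n_a=n$ and $k_a=k\le n/100$. We write $\rho=k/n$, $\eta=k^2/n$ and $\nu_j=\mu^2\eta^{d-j}$. For $1\le j\le d$ let
$$\mu_j^2=\frac{n^{d-j}}{k^{2d-j-1}},\qquad m_j=\frac{r_j}{\nu_j\rho^j},\qquad \bar m_j=\frac{k}{\nu_j\rho^j}, \tag{2}$$
where $r_1=1$ and $r_j=\max(1,\nu_j^{-1/(j-1)})$ for $j\ge2$. We will use the identities
$$\nu_jk^{j-1}=(\mu/\mu_j)^2,\qquad \nu_{j+1}\rho^{j+1}=\nu_j\rho^j/k,\qquad \bar m_j=n^j(\mu_j/\mu)^2 .$$

## 3 Detection of blocks

In this section the shape is arbitrary. Define
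$$r_A(\mu)=\min\Big\{r\ge1:\ \nu_A\prod_{a\in A}\min(r,k_a)\ge r\Big\},\qquad m^*(\mu)=\min_{A\subset[d]}\frac{r_A(\mu)}{\nu_A\rho_A}, \tag{3}$$
where $r$ is real and $\min\emptyset=\infty$. Roughly, $r_A$ is the smallest side length at which a sub-block of the $A$-marginal has as much energy as it has indices.

### 3.1 Lower bound

**Theorem 1.** *If $1\le m<m^*(\Lambda\mu)$, then $R^{\rm det}\ge1-1/\ell$, even for active schemes.*

The proof plays two facts against each other. As long as the measurements have captured little energy from every part of the block, no set of indices can become much more likely than it was a priori. Conversely, as long as the posterior is spread in this sense, the next measurement is unlikely to break the energy condition. The second fact comes from comparing an arbitrary measurement subspace with weighted entrywise sampling of the $2^d$ marginals.

### 3.2 Upper bound

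Let $\mu'=\mu/\sqrt{32\ell}$, let $A$ attain $m^*(\mu')$, and put $r=r_A(\mu')$ and $s_a=\min(\lceil r\rceil,k_a)$. In each mode $a\in A$, sample $\min(n_a,\lceil8\ell s_a/\rho_a\rceil)$ indices without replacement. Restrict the $A$-marginal to the sample.

- If $r>1$, measure every cell and form the normalized sums over all boxes with sides $s_a$.
- If $r=1$, partition the cells into as few pools of size at most $\lfloor\nu_A/(32\ell)\rfloor$ as possible, and measure the normalized sum of each pool.

Reject if some normalized sum exceeds $\sqrt{8\ell r}$.

**Theorem 2.** *If $m^*(\mu')<\infty$, this passive test uses at most $1+(18\ell)^d\,m^*(\mu')$ measurements and has risk at most $C/N$.*

Thus adaptivity gains only logarithmic factors in detection, for every order and shape. In phase $j$ of the cubical case, with $\nu_0<1$, we have $r_A=\infty$ for $|A|<j$. Since $r_j\le k$, the identities after (2) give $m^*(\mu)=m_j$.

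## 4 Localization from passive measurements

Sections 4 and 5 concern the cubical case.

### 4.1 Lower bound

**Theorem 3.** *Let $1\le j\le d$, and assume $\mu\le c\mu_{j-1}$ if $j\ge2$. If $m\le c\,\bar m_j$, then $R^{\rm loc}\ge1/3$ for passive schemes.*

*Moreover, $R^{\rm loc}\ge1/3$ for all schemes if $\mu\le c\mu_d$, or if $\mu\le N$ and $m\le k/\ell$.*

The first bound comes from pairs of blocks that differ in a single index. It holds for every passive design.

### 4.2 Upper bound

For each mode, choose a marginal of order $j$ that contains it. Measure a random projection of this marginal and fit a block by least squares.

**Theorem 4.** *If $\mu\ge C\sqrt\ell\,\mu_j$ and $m\ge C\ell(k+\bar m_j)$, then $R^{\rm loc}\le C/N$ for passive schemes.*

## 5 Localization from active measurements

### 5.1 Lower bound

**Theorem 5.** *For active schemes, $R^{\rm loc}\ge1/3$ if $m\le m_1$. The same holds if, for some $2\le j\le d$,*
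$$\mu_j\le\mu\le\mu_{j-1}/\Lambda\qquad\text{and}\qquad m\le m_j/\Lambda^4 .$$

This does not follow from Theorem 1, because it also covers signals that a single measurement can detect.

### 5.2 Upper bound

An *$x$-sample* of a mode consists of $\min(n,\lceil8\ell x/\rho\rceil)$ of its indices, drawn without replacement. To *fit* a box is to apply the projection and least squares method of Section 4.2, as specified in Lemma 5. For each mode $a$ we run one of two algorithms.

**Algorithm 1 (phase $j\ge2$).** Choose $A\ni a$ with $|A|=j$, and let $r=\lceil(C_1\ell/\nu_j)^{1/(j-1)}\rceil$, with $C_1$ from Lemma 5.

1. Restrict the $A$-marginal to an $r$-sample of each of its modes, and fit a box.
2. For every index of mode $a$, measure the normalized sum of the marginal over $r$ fitted indices in each other mode of $A$.
3. Output the indices whose sum exceeds $\frac12\sqrt{\nu_jr^{j-1}}$.

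**Algorithm 2 (phase 1).** Choose a mode $b\ne a$. For $x=1,2,4,\dots$, ending with $x=k$, perform the following for $a$, and then with $a$ and $b$ exchanged.

1. Take either the $\{a\}$-marginal or the normalized sum of the $\{a,b\}$-marginal over $\lfloor x/2\rfloor$ fitted indices of mode $b$, whichever has the greater height.
2. Restrict this vector to an $x$-sample and fit its support.

**Theorem 6.** *Let $\mu\ge C\sqrt\ell\,\mu_j$, and assume $\mu\le\mu_{j-1}$ if $j\ge2$. The procedure uses at most $C\ell^{d+2}(k+m_j)$ measurements and has risk at most $C\ell/N$.*

In phases $j\ge2$, adaptivity therefore saves a factor $k/r_j$, up to logarithms. As $\mu$ falls through $\mu_1$, the active cost jumps from $k+n/k$ to $n+k^2$. As it falls through $\mu_j$ with $2\le j<d$, the cost passes from $n^j$ to $n^j\max\{1,(k^{j+1}/n)^{1/j}\}$.

For matrices with $k\ge\sqrt n$, the jumps for detection and localization occur at $\mu=n/k^2$ and $\mu=\sqrt n/k$. These are the conjectured limits of polynomial-time methods (Ma and Wu, 2015; Cai, Liang and Rakhlin, 2017). Here they appear without any complexity assumption.

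## A Proofs of Main Results

The facts (B1)–(B4) are stated in Appendix B.

### A.1 The posterior remains spread

**Reductions.** We bound the Bayes risk under the uniform prior $\pi$ on blocks, so we may fix the internal randomness of the scheme. By Gram–Schmidt we may take $X_1,\dots,X_m$ orthonormal and $m\le N$. The variables $y_t-\langle X_t,\theta\rangle$ are then independent and standard normal.

Let $Q_t$ be the orthogonal projection onto the span of $X_1,\dots,X_t$. It is determined by $y_1,\dots,y_{t-1}$. For any fixed array $\theta$, the likelihood ratio of the first $t$ observations against $\mathbb P_0$ is
$$L_t(\theta)=\exp\Big(\sum_{s\le t}y_s\langle X_s,\theta\rangle-\tfrac12\|Q_t\theta\|^2\Big).$$
We write $\mathbb P_\pi$ for the joint law of $S\sim\pi$ and the observations.

**Spread measures.** Regard blocks as subsets of the disjoint union $\mathcal V$ of the $d$ index sets, and note that $|\mathcal V|\le N$. For $J\subset\mathcal V$, let $J_a$ be its part in mode $a$. Put $q_a=e^2\rho_a$ and $q^J=\prod_aq_a^{|J_a|}$.

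For a measure $\varphi$ on sets, write $\varphi[J]=\varphi\{S:J\subset S\}$. Call $\varphi$ *spread* if $\varphi[J]\le q^J$ for all $J$, including $J=\emptyset$. The prior satisfies $\pi[J]\le e^{-2|J|}q^J$.

**Faces.** A *face of type $A$* is a set consisting of one index from each mode in $A$. The cells of the array are the faces of type $[d]$. Let $J_A$ be the set of faces of type $A$ contained in $J$, and let $f_B$ be the part of a face $f$ in the modes $B$. Let $P_f$ be the coordinate projection onto the cells that contain $f$.

For an orthogonal projection $Q$ of rank at most $m$, define
$$w(f)=\|P_fQP_f\|_{op}=\|QP_fQ\|_{op},$$
$$\operatorname{cap}(J)=\max\big\{\|QM\|^2:\ 0\le M_v\le\mu\,q^{v\setminus J}\text{ for every cell }v\big\}.$$
Then $w(f)\le1$. Bounding operator norms by traces gives
$$\sum_{f\text{ of type }A}w(f)\le m. \tag{4}$$
A subscript $t$ means that $Q=Q_t$. Each $w_t(f)$ is nondecreasing in $t$.

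**Good blocks.** Let $p=\lceil2\ell\rceil$ and $\Gamma=C_0\ell^d\nu_\emptyset$, with $C_0$ from Lemma 3 below. A block $S$ is *good at time $t$* if
$$\operatorname{cap}_t(J)\le\Gamma+|J|/p\qquad\text{for all }J\subset S.$$
Define a random measure on blocks, and the factor by which it fails to be spread:
$$W_t(S)=\pi(S)L_t(\theta_S)\mathbf 1\{S\text{ good at time }t\},\qquad Z_t=\max_J\frac{W_t[J]}{q^J}.$$
For any family $\mathcal U$ of blocks determined by $y_1,\dots,y_t$,
$$\mathbb P_\pi[S\in\mathcal U,\ S\text{ good at time }t]=\mathbb E_0W_t(\mathcal U). \tag{5}$$

**Lemma 1.** *For all $t$, $\mathbb E_0Z_t^p\le\exp(p^2\Gamma+1/N)$. Hence $Z^*=\max_{0\le t\le m}Z_t$ satisfies $\mathbb E_0Z^*\le2e^{p\Gamma}$.*

*Proof.* For any arrays $\theta_1,\dots,\theta_p$,
$$L_t(\theta_1+\dots+\theta_p)=\prod_iL_t(\theta_i)\,\exp\Big(-\sum_{i<i'}\langle Q_t\theta_i,Q_t\theta_{i'}\rangle\Big).$$
The left side has $\mathbb P_0$-mean one.

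Fix $J$ with $\pi[J]>0$. Average this identity over $p$ independent blocks drawn from $\pi(\cdot\mid J\subset S)$, and discard the terms in which some block is not good. When $W_t[J]>0$, let $M$ be the mean of $\theta_S$ under the probability measure $W_t(\cdot\mid J\subset S)$. Jensen's inequality for the $p$-fold product of this measure gives
$$\mathbb E_0\Big[\Big(\frac{W_t[J]}{\pi[J]}\Big)^p\exp\Big(-\binom p2\|Q_tM\|^2\Big)\Big]\le1. \tag{6}$$

Let $\Omega_J$ be the event that $Z_t>0$ and $J$ attains the maximum defining $Z_t$. On this event, maximality gives
$$M_v=\mu\,\frac{W_t[J\cup v]}{W_t[J]}\le\mu\,q^{v\setminus J}.$$
Also $J$ lies in a good block, so $\|Q_tM\|^2\le\Gamma+|J|/p$. Finally, $Z_t\le e^{-2|J|}W_t[J]/\pi[J]$. By (6),
$$\mathbb E_0[Z_t^p;\Omega_J]\le\exp\Big(-2p|J|+\frac{p^2}2\big(\Gamma+|J|/p\big)\Big)\le e^{p^2\Gamma-p|J|}.$$
Summing over $J$ gives at most $e^{p^2\Gamma}(1+N^{-2})^N$, which proves the first claim. The second follows from $\mathbb E_0Z^*\le(\sum_t\mathbb E_0Z_t^p)^{1/p}$ and $m\le N$. ∎

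Let $\kappa=4e^2K_0$, with $K_0$ from (B1). From now on, $T$ is a random set that contains each index of mode $a$ independently with probability $\min(1,\kappa\ell\rho_a)$.

**Lemma 2.** *Let $\varphi$ be a spread measure on blocks, and let $\mathcal U$ be a family of sets closed under taking supersets.*

*(a) $\varphi(\mathcal U)\le4\,\mathbb P[T\in\mathcal U]$.*

*(b) If $\mathbb P[T\cup H\in\mathcal U]<1/2$ whenever $|H|\le h$, then $\varphi(\mathcal U)\le2^{-h}$.*

*Proof.* We first extend (B1) to unequal densities. Let $\chi$ be a probability measure on sets of size at most $N$, in any finite ground set divided into $d$ modes, such that $\chi[J]\le2^{|J|}q^J$ for all $J$. We claim that $T$ contains a member of the support of $\chi$ with probability at least $1/2$.

To see this, let $q_0=2\min_aq_a$ and replace each index of mode $a$ by $\lceil2q_a/q_0\rceil$ clones. Lift $\chi$ by choosing clones uniformly and independently. The lifted measure satisfies the hypothesis of (B1) with parameter $q_0$. The random set in (B1) contains some clone of a given index with probability at most $\min(1,4K_0q_a\ell)$, independently over indices. This proves the claim.

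We may assume $\delta=\varphi(\mathcal U)>0$. Note that $\delta\le1$.

(a) Take $b=\lceil1/\delta\rceil\le2/\delta$ disjoint copies of $\mathcal V$. Let $\chi$ choose a copy uniformly and then a set in that copy from $\varphi(\cdot\mid\mathcal U)$. For nonempty $J$ we have $\chi[J]\le q^J/(b\delta)\le q^J$. The claim and a union bound over copies give $b\,\mathbb P[T\in\mathcal U]\ge1/2$.

(b) Let $\varphi'$ be the restriction of $\varphi$ to $\mathcal U$, and let $H$ maximize $\varphi'[H]/(2^{|H|}q^H)$. Comparison with the empty set gives $\delta\le2^{-|H|}$. By maximality, the law of $S\setminus H$ under $\varphi'(\cdot\mid H\subset S)$ satisfies the hypothesis of the claim. Thus $\mathbb P[T\cup H\in\mathcal U]\ge1/2$, and so $|H|>h$. ∎

Call $H\subset\mathcal V$ a *core* if $|H_a|\le\eta_a$ for all $a$. Call $U\subset\mathcal V$ *regular* for $Q$ if
$$\operatorname{cap}(J\cup H)\le C_0\ell^d\sum_{A\subset[d]}\nu_A\sum_{f\in J_A}w(f) \tag{7}$$
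for every core $H$ and every $J\subset U$ with all $|J_a|\le k_a$. Subsets of regular sets are regular.

**Lemma 3.** *There is a constant $C_0$ such that, for every fixed projection $Q\ne0$, the set $T$ is regular with probability at least $1-N^{-3}$.*

*Proof.* Fix $A\subset[d]$. For faces $f$ of type $A$, put
$$\omega(f)=\sum_{B\subset A}\rho_{A\setminus B}\,w(f_B)>0,\qquad G_f=\frac{QP_fQ}{\omega(f)} .$$
We show that, with high probability, for all disjoint $B,E\subset A$ and all faces $g$ of type $B$,
$$\Big\|\sum_{f\supset g,\ f_E\subset T}G_f\Big\|_{op}\le\frac{(C\ell)^{|E|}}{\rho_{A\setminus(B\cup E)}}. \tag{8}$$

For $E=\emptyset$ this is deterministic. Indeed, $\sum_{f\supset g}QP_fQ=QP_gQ$ has norm $w(g)$, and $\omega(f)\ge\rho_{A\setminus B}w(g)$ for $f\supset g$.

Now add a mode $a\in A\setminus(B\cup E)$ to $E$. Condition on the part of $T$ in the modes of $E$, and suppose that (8) holds for $E$. The new sum is a sum of independent positive semidefinite operators, one for each index $i$ of mode $a$. By (8) for $g\cup\{i\}$, each has norm at most
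$$R=(C\ell)^{|E|}/\rho_{A\setminus(B\cup E\cup\{a\})}.$$
By (8) for $g$, the expectation of the sum has norm at most $\kappa\ell R$. For $C\ge6\kappa$, (B2) bounds the norm of the sum by $C\ell R$, except with probability $N2^{-C\ell}$. There are at most $8^dN$ choices of $(A,B,E,g)$. For large $C$, induction and a union bound establish all the inequalities (8) with probability at least $1-N^{-3}$.

Take $B=\emptyset$ and $E=A$ in (8). Let $x$ be an array with $x=\sum_{f\in T_A}P_fx$. For a unit vector $u$, apply Cauchy–Schwarz to $\langle u,Qx\rangle=\sum_{f\in T_A}\langle P_fQu,P_fx\rangle$. This gives
$$\|Qx\|^2\le(C\ell)^d\sum_{f\in T_A}\omega(f)\|P_fx\|^2. \tag{9}$$

Let $J\subset T$ and $H$ be as in (7), and let $M$ be admissible in the definition of $\operatorname{cap}(J\cup H)$. Write $M=\sum_AM^A$, where $M^A$ keeps the cells $v$ for which $v\cap J$ has type $A$. For $f\in J_A$,
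$$\|P_fM^A\|^2\le\mu^2\prod_{a\notin A}\big(|H_a|+n_aq_a^2\big)\le(1+e^4)^d\nu_A .$$
Since $\rho_a|J_a|\le\eta_a$, we also have
$$\nu_A\sum_{f\in J_A}\omega(f)=\sum_{B\subset A}\nu_A\Big(\prod_{a\in A\setminus B}\rho_a|J_a|\Big)\sum_{g\in J_B}w(g)\le\sum_{B\subset A}\nu_B\sum_{g\in J_B}w(g).$$
Applying (9) to each $M^A$, and using $\|QM\|^2\le2^d\sum_A\|QM^A\|^2$, proves (7). ∎

**Lemma 4.** *Suppose that, for every nonempty $A$ and every $r\ge1$,*
$$\nu_A\min\Big\{m\rho_A,\ \prod_{a\in A}\min(r,k_a)\Big\}\le\frac r{\Lambda^2}. \tag{10}$$
*Suppose also that one of the following holds:*

*(i) $\nu_\emptyset\le\ell^2/\Lambda^2$;*

*(ii) the problem is cubical, $\nu_1\le\Lambda^{-2}$ and $\eta\ge\ell^2$.*

*Then $\mathbb P_\pi[S\text{ is not good at time }m]\le\ell^{-3}$. Moreover, $p\Gamma\le\ell^{-3}$ in case (i), and $p\Gamma\le\eta\ell^{-3}$ in case (ii).*

*Proof.* The bounds on $p\Gamma$ follow from the definitions, using $\nu_\emptyset=\eta\nu_1$ in case (ii).

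Call $U$ *light* for $Q$ if $\sum_{f\in U_A}w(f)\le\Lambda m\rho_A$ for all nonempty $A$. We first note the following.

$(\ast)$ If $U$ is regular and light for $Q_t$, and $H$ is a core, then every block $S\subset U\cup H$ is good at time $t$.

Indeed, let $J\subset S$ and $r=|J\setminus H|$. Apply (7) to $J\setminus H$ and the core $J\cap H$. The term $A=\emptyset$ contributes at most $\Gamma$. For the other terms use lightness, $w\le1$ and (10). We obtain
$$\operatorname{cap}_t(J)\le\Gamma+2^dC_0\ell^dr/\Lambda\le\Gamma+|J|/p .$$

*Case (i).* Every block is good at time $0$. Suppose $S$ is not good at time $m$. By $(\ast)$, there is a first time $t\ge1$ at which $S$ is irregular or not light, and $S$ is good at all earlier times.

The measure $W_{t-1}/Z_{t-1}$ is spread whenever $Z_{t-1}>0$, and $Q_t$ is determined at time $t-1$. By (5), Lemma 2(a) and Lemma 3,
$$\sum_{t\le m}\mathbb P_\pi[S\text{ good at time }t-1,\ \text{irregular for }Q_t]\le4N^{-2}\,\mathbb E_0Z^* .$$

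If instead lightness fails, then for some nonempty $A$ the variable
$$Y_A=\sum_{t\le m}\mathbf 1\{S\text{ good at time }t-1\}\sum_{f\in S_A}\big(w_t(f)-w_{t-1}(f)\big)$$
exceeds $\Lambda m\rho_A$. By (5) and (4),
$$\mathbb E_\pi Y_A=\mathbb E_0\sum_{t\le m}\ \sum_{f\text{ of type }A}\big(w_t(f)-w_{t-1}(f)\big)W_{t-1}[f]\le e^{2d}m\rho_A\,\mathbb E_0Z^* .$$
Markov's inequality and Lemma 1 bound the total probability by
$$2e^{p\Gamma}\big(4N^{-2}+2^de^{2d}/\Lambda\big)\le\ell^{-3}.$$

*Case (ii).* Fix $y_1,\dots,y_{t-1}$. Let $\mathcal U$ consist of the sets that contain a block which is not good at time $t$. By (4) and Markov's inequality, $T$ fails to be light with probability at most $2^d(\kappa\ell)^d/\Lambda$. Every $H$ with $|H|\le\eta$ is a core, so $(\ast)$ and Lemma 3 give $\mathbb P[T\cup H\in\mathcal U]<1/2$.

Lemma 2(b) now gives $W_{t-1}(\mathcal U)\le2^{-\eta}Z_{t-1}$. By (5) and Lemma 1, the probability that $S$ ever ceases to be good is at most $2N2^{-\eta}e^{p\Gamma}\le\ell^{-3}$. ∎

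### A.2 Proof of Theorem 1

If $\Lambda^2\nu_\emptyset\ge1$, the term $A=\emptyset$ gives $m^*(\Lambda\mu)\le1$, contrary to the hypothesis. So condition (i) of Lemma 4 holds.

Let $A\neq\emptyset$. If $r<r_A(\Lambda\mu)$, then $\Lambda^2\nu_A\prod_{a\in A}\min(r,k_a)<r$. Otherwise $\Lambda^2\nu_Am\rho_A<r_A(\Lambda\mu)\le r$. Hence (10) holds.

Let $L=\sum_S\pi(S)L_m(\theta_S)$ be the likelihood ratio of the mixture, and let $W=W_m[\emptyset]$. Then $W\le\min(L,Z_m)$. By (5) and Lemma 4, $\mathbb E_0W\ge1-\ell^{-3}$. By Lemma 1,
$$\mathbb E_0W^2\le(\mathbb E_0Z_m^p)^{2/p}\le1+C\ell^{-3}.$$
The total variation distance between the null and the mixture is therefore
$$\mathbb E_0(1-L)_+\le\mathbb E_0(1-W)_+\le\big(\mathbb E_0(W-1)^2\big)^{1/2}\le C\ell^{-3/2}\le1/\ell .$$
Every test has risk at least one minus this distance. ∎

### A.3 Proof of Theorem 2

The sample has at most $\prod_{a\in A}(9\ell s_a/\rho_a)$ cells, and $m^*(\mu')=32\ell r/(\nu_A\rho_A)$.

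If $r>1$, continuity in (3) gives $\nu_A\prod_{a\in A}\min(r,k_a)=32\ell r$. Since $s_a\le2\min(r,k_a)$, there are at most $(18\ell)^dm^*(\mu')$ cells. If $r=1$, then $\nu_A\ge32\ell$, and there are at most $1+2(9\ell)^dm^*(\mu')$ pools.

In both cases the test examines at most $N^{2r}$ normalized sums. Its type I error is at most $N^{2r}e^{-4\ell r}\le N^{-2}$.

Under the alternative, (B3) shows that the sample has at least $s_a$ active indices in each mode $a\in A$, except with probability $2d/N$. Some normalized sum then has mean at least $\sqrt{32\ell r}$. It falls below the threshold with probability at most $N^{-4}$. ∎

### A.4 Proof of Theorem 3

Let $\Pi$ be the projection onto the constant vectors in $\mathbb R^n$. Direct computation gives
$$\mathbb E\,\mathbf 1_{S_a}\mathbf 1_{S_a}^\top=\eta\Pi+\beta(I-\Pi),\qquad \beta=\frac{k(n-k)}{n(n-1)}\le\rho\le\eta. \tag{11}$$

Fix a passive design, with projection $Q$. Draw $S\sim\pi$, and obtain $S'$ by exchanging a random active index of mode 1 with a random inactive one. Then $S'\sim\pi$, and $\Delta=\theta_S-\theta_{S'}$ satisfies
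$$\mathbb E\,\Delta\Delta^\top\preceq\frac{4\mu^2}n\,I\otimes\big(\eta\Pi+\rho(I-\Pi)\big)^{\otimes(d-1)} .$$
The right side has eigenvalues $4\nu_i\rho^{i-1}/n$ for $i=1,\dots,d$. They are nonincreasing in $i$, and the $i$th accounts for at most $2^dn^i$ dimensions. Hence
$$\mathbb E\|Q\Delta\|^2\le2^{d+2}\sum_{1\le i<j}(\mu/\mu_i)^2+4m/\bar m_j\le1/4$$
for small $c$. The total variation distance between $\mathbb P_S$ and $\mathbb P_{S'}$ is at most $\|Q\Delta\|/2$, so the Bayes risk is at least $3/8$.

If $\mu\le c\mu_d$, the same computation applies to $Q=I$, with the sum taken over all $i\le d$ and no second term. This covers every scheme.

Finally, for any scheme with orthonormal sensing arrays, each observation adds at most $\frac12\log(1+\mu^2k^d)$ to the mutual information with $S$. This is at most $2\ell$ when $\mu\le N$. There are at least $100^{dk}$ blocks, so Fano's inequality gives the last claim. ∎

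### A.5 Proof of Theorem 4

We prove a slightly more general statement, which is also used for Theorem 6.

**Lemma 5.** *Consider an array of order $j\le d$ with $V$ cells and sides at most $n$. Suppose it equals standard Gaussian noise plus $\sqrt\nu$ on an unknown box whose sides lie in a known range $[r,\bar r]$, where $r\ge1$. If $\nu r^{j-1}\ge C_1\ell$, then*
$$C\ell\Big(\bar r+\frac V{\nu r^{j-1}}\Big)$$
*passive measurements recover the box with probability at least $1-N^{-2}$.*

*Proof.* Let $m'=\min\{V,\lceil C_1\ell(\bar r+V/(\nu r^{j-1}))\rceil\}$. There are at most $N^{2\bar r}$ admissible boxes. For large $C_1$, there is a projection $Q$ of rank $m'$ such that
$$\|Q\Delta\|^2\ge\frac{m'}{2V}\|\Delta\|^2$$
for every difference $\Delta$ of two admissible signals. This is trivial if $m'=V$, and otherwise follows from (B4) and a union bound. Measure this projection and apply least squares.

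Suppose another box differs from the true one in $x$ indices. Some mode contains at least $x/j$ of them, so the boxes differ in at least $xr^{j-1}/j$ cells. Least squares prefers the wrong box with probability at most
$$\exp(-\|Q\Delta\|^2/8)\le\exp\big(-C_1\ell x/(16j)\big)\le N^{-4x}.$$
There are at most $N^x$ such boxes. Summing over $x\ge1$ finishes the proof. ∎

For Theorem 4, apply the lemma to $d$ marginals of order $j$, with $\nu=\nu_j$, $r=\bar r=k$ and $V=n^j$. ∎

### A.6 Proof of Theorem 5

Let $\bar\theta=\mathbb E_\pi\theta_S$. By (11), the covariance of $\theta_S$ has operator norm at most $\nu_1\rho=1/m_1$. Therefore
$$\sum_S\pi(S)\,\mathrm{KL}(\mathbb P_{\bar\theta},\mathbb P_S)=\frac12\sum_{t\le m}\mathbb E_{\bar\theta}\sum_S\pi(S)\langle X_t,\theta_S-\bar\theta\rangle^2\le\frac m{2m_1}.$$
If $m\le m_1$, Pinsker's inequality bounds the average success probability by $100^{-dk}+1/2$. This proves the first claim.

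For the second claim we check (10), writing $i=|A|$.

- If $i<j$, then $\nu_i\min(r,k)^i\le(\mu/\mu_i)^2r\le r/\Lambda^2$.
- If $i=j$ and $r\le r_j/\Lambda^2$, then $r_j=\nu_j^{-1/(j-1)}$, so $\nu_jr^j\le r/\Lambda^2$.
- If $i=j$ and $r>r_j/\Lambda^2$, then $m\nu_j\rho^j\le r_j/\Lambda^4\le r/\Lambda^2$.
- If $i>j$, then $m\nu_i\rho^i\le r_j/(k\Lambda^4)\le\Lambda^{-2}$, because $\mu\ge\mu_j$ implies $r_j\le k$.

We also have $\nu_1=(\mu/\mu_1)^2\le\Lambda^{-2}$. So case (i) of Lemma 4 applies when $\eta<\ell^2$, and case (ii) applies otherwise. In both cases $p\Gamma\le k\ell^{-3}$, since $\eta\le k$.

By (5) and Lemma 1, every block-valued estimator satisfies
$$\mathbb P_\pi[\hat S=S]\le\ell^{-3}+\mathbb E_0W_m[\hat S]\le\ell^{-3}+2e^{p\Gamma}(e^2\rho)^{dk}\le1/2,$$
where we used $\rho\le1/100$. ∎

### A.7 Proof of Theorem 6

Consider the ideal run, in which every step is given the correct output of the earlier steps. Its sensing arrays do not depend on $\Xi$, so each step can be analyzed separately. The real and ideal runs agree until the first error, and a union bound applies. By (B3), each $x$-sample contains between $x$ and $18\ell x$ active indices, except with probability $2/N$.

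*Algorithm 1.* The lower bound on $\mu$ gives $r\le k$. We also have $r\le C\ell r_j$ and $\nu_jr^{j-1}\ge C_1\ell$. Apply Lemma 5 with $\bar r=k$ and $V\le(9\ell r/\rho)^j$. Step 1 then succeeds using at most $C\ell^{d+2}(k+m_j)$ measurements.

Step 2 uses $n$ measurements, and $m_j\ge n^{j-1}(\mu_{j-1}/\mu)^2\ge n$. Step 3 errs with probability at most $ne^{-C_1\ell/8}\le1/N$.

*Algorithm 2.* At stage $x$, at least $\lfloor x/2\rfloor$ active indices of each of the two modes are already known. The vector used has squared height
$$\nu=\max(\nu_1,\lfloor x/2\rfloor\nu_2)\ge C_1\ell .$$
By Lemma 5 with $j=1$, $r=1$ and $\bar r=k$, the stage costs at most $C\ell\big(k+\ell x/(\rho\nu)\big)$ measurements.

For $x=1$ we have $x/(\rho\nu)=m_1$. For $x\ge2$ we have $x/(\rho\nu)\le3/(\rho\nu_2)=3k/\nu_1\le k$. There are $O(\ell)$ stages, and the last one returns all $k$ active indices. ∎

## B Collection of concentration results

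**(B1) Spread measures** (Frankston et al., 2021, Theorem 1.1, in its dual form). There is a universal constant $K_0$ with the following property. Let $\chi$ be a probability measure on subsets of size at most $s$ of a finite set, where $s\ge2$. Suppose $\chi[J]\le q_0^{|J|}$ for all $J$. Include each element in a random set independently with probability $\min(1,K_0q_0\log s)$. Then this set contains a member of the support of $\chi$ with probability at least $1/2$.

**(B2) Matrix Chernoff bound** (Tropp, 2012, Corollary 5.2). Let $Y_i$ be independent positive semidefinite $N\times N$ matrices with $\|Y_i\|_{op}\le R$ and $\|\mathbb E\sum_iY_i\|_{op}\le bR$. For $t\ge6b$,
$$\mathbb P\Big[\Big\|\sum_iY_i\Big\|_{op}\ge tR\Big]\le N2^{-t}.$$

**(B3) Sampling.** Suppose $k$ of $n$ indices are active, and let $1\le x\le k$ be an integer. A sample of $\min(n,\lceil8\ell xn/k\rceil)$ indices, drawn without replacement, contains between $x$ and $18\ell x$ active indices with probability at least $1-2/N$. This is immediate if all indices are sampled. Otherwise the count is hypergeometric with mean in $[8\ell x,9\ell x]$, and the Chernoff bounds apply.

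**(B4) Random projections** (Dasgupta and Gupta, 2003, Lemma 2.2). If $Q$ is a uniformly random orthogonal projection of rank $m'<V$ in $\mathbb R^V$ and $\Delta\ne0$ is fixed, then
$$\mathbb P\Big[\|Q\Delta\|^2\le\frac{m'}{2V}\|\Delta\|^2\Big]\le e^{-m'/11}.$$
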